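# Optimal Recovery of the Normal Subspace of a Convex Concept with PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that examples from an unknown Gaussian in $\mathbb R^n$ are labeled by a convex set whose normals span $k$ dimensions. We prove that PCA, run on**

$$O(nk^2/\epsilon^4)$$

**positive and unlabeled examples, finds a $k$-dimensional subspace that preserves the concept up to error $\epsilon$. The previous bound, due to Vempala [Vem10], was exponential in $k$. We also prove that every algorithm needs $\Omega(nk^2/\epsilon^4)$ examples for this task when $n\ge 8k$ and $n/\epsilon\le e^{c\sqrt k}$. For fixed $\epsilon$, the concept can therefore be learned in time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$, which has the best possible exponent up to logarithmic factors. The upper bound comes from a dimension-free inequality between classification error and loss of variance, proved by localization to four dimensions.**

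***Index Terms*—Convex concepts; PCA; Gaussian measure; sample complexity; localization.**

## I. Introduction

The *normal subspace* of a convex set $K\subseteq\mathbb R^n$ is the span of the normals to its supporting hyperplanes. Membership in $K$ depends only on the projection to this subspace. When its dimension $k$ is much smaller than $n$, a learner would like to find it first and then work in $k$ dimensions.

Vempala [Vem10] showed that Principal Component Analysis (PCA) does this for Gaussian inputs. Conditioning a standard Gaussian on $K$ lowers the variance along the normal subspace and leaves it unchanged in orthogonal directions. One can therefore keep the $k$ directions in which the positive examples vary least. His main theorem [Vem10, Theorem 1.3] states that

$$O\!\left(\frac{n\,e^{2k}\,(k+\ln(1/\epsilon))\ln^2 n}{\epsilon^6}\right)\tag{1}$$

labeled examples suffice to preserve the concept up to error $\epsilon$. For fixed $\epsilon$, learning a convex set in $\mathbb R^k$ costs only $2^{\tilde O(\sqrt k)}$ [KOS08], so (1) makes finding the subspace the more expensive step.

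We replace (1) by a bound that is quadratic in $k$, and we prove a matching lower bound that holds for all algorithms.

### A. Results

Let $F$ be an unknown nondegenerate Gaussian in $\mathbb R^n$. Let $K$ be a convex set whose normal subspace has dimension at most $k$, where $2\le k\le n$. An example is positive when it lies in $K$, and $p=F(K)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Theorem 1.1:** With probability at least $0.99$, the set $K$ can be learned to error $\epsilon$ using

$$O(nk^2/\epsilon^5)+k^{\tilde O(\sqrt k/\epsilon^2)}\ \text{ examples and }\ O(n^3k^2/\epsilon^5)+n\,k^{\tilde O(\sqrt k/\epsilon^2)}\ \text{ time.}$$

For an intersection of $k$ halfspaces, $\sqrt k$ can be replaced by $\log k$.

The new part is the first term of each bound. The second term is the cost of known algorithms in $\mathbb R^k$. For fixed $\epsilon$, the time is polynomial for $k$ up to $\log^2 n/(\log\log n)^{O(1)}$, whereas (1) is polynomial only for $k=O(\log n)$. The $2^{\Omega(\sqrt k)}$ lower bound of [KOS08] rules out $k=\omega(\log^2 n)$.

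Theorem 1.1 follows from our main result. The algorithm commutes with affine maps, so we state its guarantee in coordinates where $F$ is standard. We write $\pi_V$ for orthogonal projection to $V$.

**Theorem 1.2:** Let $p\ge\epsilon$. Given

$$m=C\,\frac{k^2\,(n+\ln(1/\delta))}{\epsilon^4}$$

unlabeled examples and $m$ positive examples, the algorithm of Section III returns a $k$-dimensional subspace $V$ in time $O(mn^2)$. With probability at least $1-\delta$, the rule "$x$ is positive iff $\pi_Vx\in K\cap V$" has error at most $\epsilon$.

These examples can be collected from $O(m/p)$ labeled ones. If $p<\epsilon$, the all-negative hypothesis is already accurate. Even for intersections of $k$ halfspaces, Theorem 1.2 improves the bound $\tilde O(nk^6/\epsilon^6)$ of [Vem10].

**Theorem 1.3:** Let $k\ge C$, $n\ge8k$, $\epsilon\le c$ and $n/\epsilon\le e^{c\sqrt k}$, and let $F$ be standard. Suppose an algorithm uses $m$ labeled examples and has the following guarantee for every $K$ as above with $p\ge c$. With probability at least $1/2$, it outputs a subspace $V$ of dimension at most $n/8$ such that some function of $\pi_Vx$ has error at most $\epsilon$. Then

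$$m\ge c\,nk^2/\epsilon^4 .$$

Since the hard instances have $p\ge c$, Theorem 1.2 is optimal up to a constant factor in this range. This holds even against algorithms that know $F$, have unlimited time, and may return a much larger subspace.

The upper bound also tolerates adversarial label noise.

**Theorem 1.4:** Suppose the labeled examples are i.i.d. with marginal $F$, and their labels disagree with $K$ with probability at most $\nu$, where $\nu\ln(e/\nu)\le c\,p\,\epsilon^2/\sqrt k$. Then Theorem 1.2 holds with $m$ multiplied by $\ln^2(e/p)$.

## II. Related work

Klivans, O'Donnell and Servedio [KOS08] learned convex sets under the Gaussian by polynomial regression. Pesenti, Slot and Wiedmer [PSW26] improved the agnostic bounds in $\mathbb R^k$ to $k^{\tilde O(\sqrt k/\epsilon^2)}$ for convex sets and $k^{\tilde O(\log k/\epsilon^2)}$ for intersections of $k$ halfspaces. We use their result after projecting.

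The closest work is [Vem10], whose algorithm we analyze. We know of no published improvement of (1) for general convex sets. For intersections of $k$ halfspaces, Diakonikolas, Kane and Stewart [DKS18] proved that a direction with nearly Gaussian first and second moments has little effect on the label. Their estimate loses a factor $\mathrm{poly}(k)$ and gives error $\mathrm{poly}(k)\,\tilde O(\nu^{1/11})$, in a stronger noise model than ours. For fixed $k$, [DIKZ25] achieves error nearly linear in the label noise, for the same class. The recent learners of [DIKM26] handle low-dimensional convex sets in more general models, with an exponent of $n$ that grows with $k$.

In geometry, near equality in the Gaussian variance bound is known to force an approximate Gaussian factor in Wasserstein distance [DF17], [CF20]. A version for convex sets, due to Eldan and Mikulincer, appears in [DNS22, Appendix B]. Converting such bounds to classification error through Ball's surface area bound [Bal93] would lose powers of $k$ and $1/\epsilon$. The optimal rate requires avoiding this loss.

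Our proofs borrow several ideas.

- Localization goes back to [LS93]. Shrinking a Gaussian while holding a few quantities fixed comes from stochastic localization [Eld13], [LeV17], [Kla18]. Lemma 4.4 is a deterministic form of this idea.
- Lemma 4.5 uses Hörmander's $L^2$ method, as in [CFM04], with a trace inequality. A related stability argument appears in [HLRV23].
- The rotation argument in Theorem 4.6 is due to Maurey and Pisier [Pis86].
- Our hard instances are anisotropic versions of Nazarov's random polytopes [Naz03]. Such polytopes were used for lower bounds in [KOS08] and [CFSS17], and the latter exploits the near independence of their labels.

## III. Algorithm

The following is Algorithm Spectral-Subspace of [Vem10], with separate samples for its two covariance estimates.

> **Input:** $m$ unlabeled examples, $m$ positive examples, and $k$.
>
> 1. Compute the centered sample covariance $\hat\Sigma_0$ of the unlabeled examples, and set $T=\hat\Sigma_0^{-1/2}$.
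> 2. Compute the centered sample covariance $\hat\Sigma_+$ of the positive examples.
> 3. Let $\tilde V$ be the span of eigenvectors for the $k$ smallest eigenvalues of $T\hat\Sigma_+T$. Return $V=T\tilde V$.

The space $V$ is spanned by solutions $w_1,\dots,w_k$ of $\hat\Sigma_+w=\lambda\hat\Sigma_0w$. An affine change of coordinates leaves the span of the features $w_i\cdot x$ unchanged, up to additive constants. From now on we may therefore take $F$ to be the standard Gaussian $\gamma$.

## IV. Analysis

Assume $p=\gamma(K)>0$, and let $\Sigma_K$ be the covariance of $\gamma$ conditioned on $K$. For a subspace $V$, define

$$D=I-\Sigma_K,\qquad \Delta(V)=\operatorname{tr}(\pi_{V^\perp}D).$$

Thus $\Delta(V)$ is the total variance lost in the discarded directions. PCA makes it small whether or not $D$ has a spectral gap: estimating the covariances to accuracy $\eta$ gives $\Delta(V)=O(k\eta)$.

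The main task is to bound the classification error by $O(\sqrt{\Delta(V)})$. For a single direction, this amounts to an inequality among four Gaussian integrals. We show that any four such integrals are reproduced by a Gaussian of rank four, and then prove the inequality in $\mathbb R^4$.

### A. Preliminaries

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

**Lemma 4.1:**

(a) [Pre73] Marginals of logconcave functions are logconcave.

(b) [BL76] If $f$ is logconcave, the probability measure proportional to $f\,d\gamma$ has covariance at most $I$.

(c) [Ehr83] If $K$ is convex and $0<\gamma(K)<1$, then $b\mapsto\Phi^{-1}(\gamma(K-b))$ is concave.

In particular $0\preceq D\preceq I$. By independence of orthogonal components, the range of $D$ lies in the normal subspace.

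**Lemma 4.2:** [LV07, Theorem 5.14] An isotropic logconcave density $h$ on $\mathbb R^4$ satisfies $h(v)\ge c\sup h$ for $|v|\le1/9$.

The next bound follows from the standard net argument; see [Ver18, Sections 4.6–4.7].

**Lemma 4.3:** Suppose $u\cdot(X-\mathbb EX)$ has subgaussian norm at most $A\ge1$ for every unit $u\in\mathbb R^n$, and let $\eta\le1$. With probability at least $1-\delta$, the sample covariance of $CA^4(n+\ln(1/\delta))/\eta^2$ copies of $X$ is within $\eta$ of $\operatorname{Cov}X$ in operator norm.

### B. Localization to four dimensions

**Lemma 4.4:** Let $f_1,\dots,f_d:\mathbb R^n\to\mathbb R$ be bounded and continuous. There is a Gaussian $\mathcal N(b,S)$ with $\operatorname{rank}S\le d$ under which each $f_i$ has the same expectation as under $\gamma$.

*Proof:* Let $G_i(b,S)$ be the expectation of $f_i$ under $\mathcal N(b,S)$. It is continuous in $b$ and $S\succeq0$. For $M>0$, let $(b,S)$ minimize

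$$\Psi(b,S)=|b|^2+2\operatorname{tr}S+M\sum_{i=1}^d|G_i(b,S)-G_i(0,I)|.$$

A minimizer exists by coercivity, and its value is at most $\Psi(0,I)=2n$.

Suppose $\operatorname{rank}S>d$. The $d$ functions $w\mapsto G_i(b+w,S)$ are smooth on the range of $S$. Hence that range contains a vector $w\ne0$ along which all their derivatives at $0$ vanish. Scale $w$ so that $ww^T\preceq S$. For $|s|<1$,

$$G_i(b+sw,\,S-s^2ww^T)=\int G_i(b+uw,\,S-ww^T)\,\phi_s(u)\,du,$$

where $\phi_s$ is the density of $\mathcal N(s,1-s^2)$. The right side is smooth in $s$. At $s=0$ we have $\partial_s\phi_s=u\phi(u)$ and $\partial_s^2\phi_s=0$. The first derivative of the integral is thus the derivative of $G_i$ along $w$, which is zero, and the second derivative also vanishes.

So this move changes each $G_i$ by $O(|s|^3)$. Averaged over $\pm s$, it changes $\Psi$ by $-s^2|w|^2+O(M|s|^3)$. For small $s$ this contradicts minimality. Therefore $\operatorname{rank}S\le d$.

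As $M\to\infty$, the minimizers stay bounded and satisfy $|G_i(b,S)-G_i(0,I)|\le2n/M$. Any limit point has the required properties. ∎

**Lemma 4.5:** Let $W:\mathbb R^4\times\mathbb R\to[0,\infty)$ be smooth and convex with bounded Hessian, and let $f=e^{-W}$. Primes denote derivatives in the last variable, evaluated at $0$. For a standard Gaussian $x\in\mathbb R^4$, put $p_0=\mathbb Ef(x,0)$, $p_1=\mathbb Ef'(x)$ and $p_2=\mathbb Ef''(x)$. Then $\omega:=p_1^2/p_0^2-p_2/p_0$ is nonnegative, and

$$\mathbb E|f'(x)|\le|p_1|+C\sqrt\omega .$$

*Proof:* Let $\psi(x)=W(x,0)+|x|^2/2$, and let $\mu$ be the probability measure with density proportional to $e^{-\psi}$. Set $g=W'-\mathbb E_\mu W'$. Differentiating $f$ gives

$$\mathbb E_\mu W'=-p_1/p_0,\qquad \omega=\mathbb E_\mu W''-\mathbb E_\mu g^2 .$$

Since $\mathbb E|f'|=p_0\,\mathbb E_\mu|W'|$, it suffices to prove $\mathbb E_\mu|g|\le C\sqrt\omega/p_0$.

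For smooth compactly supported $u$ on $\mathbb R^4$, define

$$Lu=\operatorname{tr}\nabla^2u-\nabla\psi\cdot\nabla u,\qquad \|u\|_*^2=\mathbb E_\mu\|\nabla^2u\|_F^2+\mathbb E_\mu|\nabla u|^2 .$$

All gradients are in $x$. We bound $\|u\|_*$ when $Lu$ is close to $g$, and then bound $Lu$ in terms of $\|u\|_*$.

*Step 1: using convexity.* Integration by parts gives $\mathbb E_\mu[\nabla u\cdot\nabla g]=-\mathbb E_\mu[g\,Lu]$ and Bochner's identity

$$\mathbb E_\mu(Lu)^2=\|u\|_*^2+\mathbb E_\mu[\nabla u^T\,\nabla^2W\,\nabla u].$$

Convexity of $W$ in the direction $(\nabla u,1)$ says that

$$W''+2\nabla u\cdot\nabla g+\nabla u^T\,\nabla^2W\,\nabla u\ge0.$$

Taking expectations and substituting the two identities, we obtain

$$\|u\|_*^2\le\omega+\mathbb E_\mu(g-Lu)^2.\tag{2}$$

*Step 2: a trace inequality.* Since $f\le1$, every one-dimensional marginal of $\mu$ has density at most $1/(p_0\sqrt{2\pi})$. A density bounded by $M$ has variance at least $1/(12M^2)$. With Lemma 4.1(b), this gives

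$$(p_0^2/2)\,I\preceq\operatorname{Cov}\mu\preceq I.$$

Let $a$ be the mean of $\mu$ and let $r=p_0/13$. By Lemma 4.2, $\psi(a+v)\le\min\psi+C$ whenever $|v|\le r$. By convexity, $\psi(a+v)\ge\psi(x)+\nabla\psi(x)\cdot(a+v-x)$. Maximizing over $|v|\le r$ yields

$$r|\nabla\psi(x)|\le C+(x-a)\cdot\nabla\psi(x).$$

Multiply by the Lipschitz function $h=|\nabla u|$ and integrate by parts. Since $|\nabla h|\le\|\nabla^2u\|_F$ and $\mathbb E_\mu|x-a|^2\le4$,

$$r\,\mathbb E_\mu\big[h\,|\nabla\psi|\big]\le(C+4)\,\mathbb E_\mu h+\mathbb E_\mu[\nabla h\cdot(x-a)]\le(C+6)\|u\|_* .$$

Also $|\operatorname{tr}\nabla^2u|\le2\|\nabla^2u\|_F$. Hence

$$\mathbb E_\mu|Lu|\le C\|u\|_*/p_0.\tag{3}$$

*Step 3: approximation.* The functions $Lu$ are dense among the mean-zero functions of $L^2(\mu)$. Indeed, suppose $h\in L^2(\mu)$ is orthogonal to all of them. By elliptic regularity, $h$ is smooth and $Lh=0$. For every smooth cutoff $\chi$ we then have $\mathbb E_\mu|\nabla(\chi h)|^2=\mathbb E_\mu[h^2|\nabla\chi|^2]$. Taking $\chi=1$ on growing balls, with $\sup|\nabla\chi|\to0$, shows that $h$ is constant.

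Now let $Lu\to g$ in $L^2(\mu)$ and combine (2) and (3). ∎

### C. Lost variance controls classification error

Let $v$ be a standard Gaussian in $V$, and let $y,y'$ be standard Gaussians in $V^\perp$, all independent. Define

$$\rho(K,V)=\Pr\big[\mathbf 1_K(v+y)\ne\mathbf 1_K(v+y')\big].$$

**Theorem 4.6:** For every convex $K\subseteq\mathbb R^n$ with $p>0$ and every subspace $V$:

(a) $\rho(K,V)\le C\sqrt{\Delta(V)}$.

(b) If $\Delta(V)\le cp^2$, then $\Pr_{x\sim\gamma}[\mathbf 1_K(x)\ne\mathbf 1_K(\pi_Vx)]\le C\sqrt{\Delta(V)}$.

*Proof of (a):* We may assume $p<1$. Let $f$ be the convolution of $\mathbf 1_K$ with $\mathcal N(0,\sigma^2I)$. Then $0<f\le1$, and $f$ is smooth with bounded derivatives. The Hessian of $-\ln f$ is nonnegative by Lemma 4.1(a). It equals $\sigma^{-2}I$ minus a positive multiple of a covariance matrix, so it is bounded.

Let $Q_\sigma(b)=\mathbb Ef(b+x)$, which is the measure of $K$ under $\mathcal N(b,(1+\sigma^2)I)$. Put $D_\sigma=-\nabla^2\ln Q_\sigma(0)$.

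Fix $z\in\mathbb R^n$ and apply Lemma 4.4 to the four functions

$$f,\qquad\partial_zf,\qquad\partial_z^2f,\qquad|\partial_zf|.$$

Write the resulting covariance as $BB^T$, where $B$ is $n\times4$. Lemma 4.5, applied to $W(x,\lambda)=-\ln f(b+Bx+\lambda z)$, now gives

$$\mathbb E_\gamma|\partial_zf|\le|z\cdot\nabla Q_\sigma(0)|+C\sqrt{z^TD_\sigma z}.\tag{4}$$

Join $y$ to $y'$ by the path $y_t=y\cos t+y'\sin t$, for $0\le t\le\pi/2$. At each $t$, the velocity is a standard Gaussian in $V^\perp$, independent of $v+y_t\sim\gamma$. Integrating (4) along the path and using Jensen's inequality,

$$\mathbb E|f(v+y)-f(v+y')|\le\frac\pi2\Big(|\pi_{V^\perp}\nabla Q_\sigma(0)|+C\sqrt{\operatorname{tr}(\pi_{V^\perp}D_\sigma)}\Big).$$

Let $\sigma\to0$. The left side tends to $\rho(K,V)$, and the derivatives of $Q_\sigma$ tend to those of $Q_0(b)=\gamma(K-b)$. Since $\ln Q_0(b)=-|b|^2/2+\ln\int_Ke^{b\cdot x}d\gamma$, we have $D_0=D$.

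It remains to bound the gradient term. By Lemma 4.1(c), $Q_0=\Phi(H)$ for a smooth concave $H$. At the origin, therefore,

$$D\succeq-(\ln\Phi)''(H)\,\nabla H\,\nabla H^T,\qquad\nabla Q_0=\phi(H)\,\nabla H.$$

The function $-(\ln\Phi)''(s)=\frac{\phi(s)}{\Phi(s)}\big(s+\frac{\phi(s)}{\Phi(s)}\big)$ is at least $\phi(s)^2$ for $s\ge0$. It is positive everywhere and tends to $1$ as $s\to-\infty$. So it is at least $c\,\phi(s)^2$ on all of $\mathbb R$. Thus $\nabla Q_0\nabla Q_0^T\preceq CD$, which gives $|\pi_{V^\perp}\nabla Q_0(0)|^2\le C\Delta(V)$.

*Proof of (b):* Abbreviate $\rho=\rho(K,V)$ and $\Delta=\Delta(V)$. Let $K_y=\{v\in V:v+y\in K\}$ and $q(y)=\gamma_V(K_y)$, where $\gamma_V$ is the standard Gaussian on $V$. Then $q$ is logconcave, $\mathbb Eq=p$, and $\mathbb E|q-p|\le\rho$.

By convexity $K_y\cap K_{-y}\subseteq K_0$. Hence

$$K_y\setminus K_0\subseteq(K_y\setminus K_{y'})\cup(K_{y'}\setminus K_{-y}),$$

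and each set on the right has expected measure $\rho/2$. The error we must bound is therefore

$$2\,\mathbb E\gamma_V(K_y\setminus K_0)+q(0)-p\le2\rho+q(0)-p.\tag{5}$$

We may assume $q(0)>0$. For $0<t\le1$, logconcavity gives $\mathbb Eq(ty)\ge\mathbb E[q(y)^tq(0)^{1-t}]$, with equality at $t=1$. Comparing derivatives from the left at $t=1$,

$$\mathbb E\Big[q\ln\frac q{q(0)}\Big]\ge\mathbb E\big[q(y)(|y|^2-\dim V^\perp)\big]\ge-p\Delta .$$

The last step holds because second moments are at least variances. With $Y=\ln(q(y)/p)$, this reads

$$\ln(q(0)/p)\le\Delta+\mathbb E[Ye^Y].\tag{6}$$

By (a), $\rho/p<1/100$ if $c$ is small. Fix $\tau\in(\rho/p,1/100]$. The tail $S(s)=\Pr[Y\ge s]$ is logconcave by Lemma 4.1(a). Markov's inequality for $|q-p|$ gives $S(-8\tau)\ge3/4$ and $S(4\tau)\le1/4$. Consequently $S(s)\le3^{-(s-4\tau)/(12\tau)}$ for $s\ge4\tau$, and

$$\mathbb E[Ye^Y]\le\int_0^\infty(1+s)e^sS(s)\,ds\le C\tau.$$

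Letting $\tau$ decrease to $\rho/p$ in (6) gives $q(0)-p\le C(p\Delta+\rho)$. Now (5) and part (a) complete the proof. ∎

### D. Proof of Theorems 1.1, 1.2 and 1.4

*Proof of Theorem 1.2:* Let $\Sigma_+$ be the covariance of the distribution of positive examples, and let $\zeta=\|\Sigma_+-\Sigma_K\|_F$. Here $\zeta=0$, but we allow $\zeta\le1$ in the calculation for later use.

By Lemma 4.1(b), every exponential tilt of $\gamma$ conditioned on $K$ has covariance at most $I$. These covariances are the Hessians of its logarithmic moment generating function, so the centered distribution has subgaussian norm $O(1)$. Take $\eta=c\epsilon^2/k$. By Lemma 4.3, with probability at least $1-\delta$,

$$\|\hat\Sigma_0-I\|\le\eta,\qquad\|\hat\Sigma_+-\Sigma_+\|\le\eta .\tag{7}$$

Then $\|T-I\|\le2\eta$, and

$$\hat D:=I-T\hat\Sigma_+T=D+E_1+E_2,\qquad\|E_1\|\le C\eta,\quad\|E_2\|_F=\zeta.$$

Let $N$ be a $k$-dimensional subspace containing the normal subspace. By the choice of $\tilde V$, we have $\operatorname{tr}(\pi_{\tilde V}\hat D)\ge\operatorname{tr}(\pi_N\hat D)$. Hence

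$$\Delta(\tilde V)=\operatorname{tr}\big((\pi_N-\pi_{\tilde V})D\big)\le\operatorname{tr}\big((\pi_N-\pi_{\tilde V})(D-\hat D)\big)\le Ck\eta+\sqrt{2k}\,\zeta.$$

Since $V=T\tilde V$, we have $\|\pi_V-\pi_{\tilde V}\|\le C\eta$. Together with $D\succeq0$ and $\operatorname{tr}D\le k$, this gives

$$\Delta(V)\le Ck\eta+\sqrt{2k}\,\zeta.\tag{8}$$

For $\zeta=0$, the right side is a small multiple of $\epsilon^2\le p^2$. Theorem 4.6(b) then bounds the error by $\epsilon$. The running time is $O(mn^2+n^3)=O(mn^2)$. ∎

*Proof of Theorem 1.4:* Let $\tilde f(x)$ be the probability that $x$ is labeled positive. Then $\mathbb E|\tilde f-\mathbf 1_K|\le\nu\le p/2$. The positive distribution has density at most $2/p$ relative to $\gamma$, so its subgaussian norm is $O(\sqrt{\ln(e/p)})$. Thus (7) holds with the enlarged sample.

If $|h|\le1$ and $\mathbb E|h|\le s\le1$, Hölder's inequality and Gaussian hypercontractivity give

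$$|\mathbb E[hx]|\le Cs\sqrt{\ln(e/s)},\qquad\|\mathbb E[h(xx^T-I)]\|_F\le Cs\ln(e/s).$$

Apply these bounds to $h=\mathbf 1_K$ and $h=\tilde f-\mathbf 1_K$ in the formula

$$\Sigma_+-I=\frac{\mathbb E[\tilde f\,(xx^T-I)]}{\mathbb E\tilde f}-\frac{\mathbb E[\tilde fx]\,\mathbb E[\tilde fx]^T}{(\mathbb E\tilde f)^2}$$

and its analogue for $\Sigma_K$. They give $\zeta\le C(\nu/p)\ln(e/\nu)$. By the assumption on $\nu$, the right side of (8) is again a small multiple of $\epsilon^2$. ∎

*Proof of Theorem 1.1:* With $O(1/\epsilon)$ examples we can conclude, with high constant probability, either that $p<\epsilon$ or that $p>\epsilon/2$. In the first case, output the all-negative hypothesis.

In the second case, $O(nk^2/\epsilon^5)$ labeled examples supply the input to Theorem 1.2 with accuracy $\epsilon/2$. The $k$ resulting features are jointly Gaussian, and a convex set in these features predicts the label with error at most $\epsilon/2$. This set is an affine copy of $K\cap V$, so it is an intersection of $k$ halfspaces if $K$ is.

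Run $L_1$ polynomial regression on the features of fresh examples, with excess error $\epsilon/2$. Regression is affine invariant, so the bounds of [PSW26] quoted in Section II apply. ∎

### E. Proof of Theorem 1.3

We construct a random convex set that depends strongly on a known subspace $E$ and weakly on a hidden subspace $U$. Ignoring $U$ causes error more than $\epsilon$, yet an example carries only $O(\epsilon^4/k)$ information about $U$.

Assume $m<c\,nk^2/\epsilon^4$. We may also assume that the output always has dimension at most $n/8$. Set

$$r=\lfloor k/2\rfloor,\qquad t=r^{1/4},\qquad\kappa=C_1\epsilon,\qquad\theta=\kappa/t.$$

The constant $C_1$ is chosen in Lemma 4.7. The constants of the theorem are chosen afterwards, so that $\kappa$ is small and $r$ is large. The notation $o(1)$ refers to $k\to\infty$.

Fix an $r$-dimensional subspace $E$. Let $U$ be a uniformly random $r$-dimensional subspace of $E^\perp$, and let $A=\pi_E+\theta\pi_U$. Let $\Pi$ be an independent Poisson process on $\mathbb R^n$ with intensity $\Lambda=\gamma/\bar\Phi(t)$. Define

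$$H_x=\{g:g\cdot Ax>t\sqrt r\},\qquad K=\{x:\Pi\cap H_x=\emptyset\}.$$

The set $K$ is a polyhedron with normals in $E\oplus U$, which has dimension at most $k$.

Given $U$, a point $x$ lies in $K$ with probability $e^{-\lambda(|Ax|^2)}$, where $\lambda(s)=\bar\Phi(t\sqrt{r/s})/\bar\Phi(t)$. The bound $\phi(u)/\bar\Phi(u)\le u+1$ for $u\ge0$ gives

$$\lambda(r)=1,\qquad0\le(\ln\lambda)'(s)\le C/\sqrt r\quad\text{for }r/2\le s\le3r.\tag{9}$$

For independent $x,y\sim\gamma$, put $\beta=\mathbb E\Lambda(H_x\cap H_y)$. This does not depend on $U$. Since $|Ag|^2\le1.1r$ except with probability $e^{-\Omega(r)}$,

$$\beta=\frac{\mathbb E_g\,\bar\Phi(t\sqrt r/|Ag|)^2}{\bar\Phi(t)}\le Cte^{t^2/2}\big(e^{-t^2/1.1}+e^{-\Omega(r)}\big)\le e^{-\sqrt r/3}.$$

The assumption $n/\epsilon\le e^{c\sqrt k}$ therefore makes $m^2\beta$, $m\beta/\epsilon$ and $\beta/\epsilon^2$ all $o(1)$.

**Lemma 4.7:** Fix $U$ and a subspace $V$ with $\operatorname{tr}(\pi_U\pi_V)\le r/2$. With probability $1-o(1)$ over $\Pi$, we have $\gamma(K)\ge c$ and $\rho(K,V)\ge3\epsilon$.

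*Proof:* Let $x=v+y$ and $x'=v+y'$ be the pair defining $\rho$. By Chebyshev's inequality, with probability at least $0.9$ both $|Ax|^2$ and $|Ax'|^2$ lie within $10\sqrt r$ of $r$.

Given $x$, consider the component of $\pi_Ux'$ orthogonal to $\pi_Ux$. It is Gaussian, and its covariance has norm at most $1$ and trace between $r/2-1$ and $r$. By Anderson's and Chebyshev's inequalities, its length is at least $\sqrt r/2$ with probability $1-o(1)$.

Suppose both events occur. Then $Ax'$ is at distance at least $\theta\sqrt r/2$ from the line spanned by $Ax$. So the angle $\alpha$ between these vectors is at least $\theta/4$.

By symmetry, assume $|Ax|\le|Ax'|$. Put $\tau=t\sqrt r/|Ax'|$, so that $\tau^2\le t^2+C$. Let $w,w'$ be the unit vectors along $Ax,Ax'$. Sheppard's formula for the bivariate normal distribution gives

$$\gamma(H_{x'}\setminus H_x)\ge\Pr_g[g\cdot w\le\tau<g\cdot w']=\frac1{2\pi}\int_0^\alpha e^{-\tau^2/(1+\cos s)}\,ds\ge c\,\theta e^{-t^2/2}.$$

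In the last step we integrated only over $s\le\theta/4\le1/t$. Since $\bar\Phi(t)\le e^{-t^2/2}/t$, we get $\Lambda(H_{x'}\setminus H_x)\ge c\kappa$. By (9), $\Lambda(H_x)\le C$. Thus $x\in K$ and $x'\notin K$ with probability at least $e^{-C}(1-e^{-c\kappa})$.

It follows that $\mathbb E\rho(K,V)\ge c\kappa$, with $c$ independent of $C_1$. Choose $C_1$ so that this is at least $4\epsilon$. Similarly, (9) gives $\mathbb E\gamma(K)\ge c$.

For concentration, consider two events determined by $\Pi$ on regions $R_1$ and $R_2$. They are conditionally independent given the points of $\Pi$ in $R_1\cap R_2$. There are no such points except with probability at most $\Lambda(R_1\cap R_2)$, so the covariance of the events is at most $\Lambda(R_1\cap R_2)$. Averaging over independent points, or independent pairs, gives $\operatorname{Var}\gamma(K)\le\beta$ and $\operatorname{Var}\rho(K,V)\le4\beta$. Chebyshev's inequality completes the proof. ∎

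**Lemma 4.8:** The output $V$ of the algorithm satisfies $\operatorname{tr}(\pi_U\pi_V)\le r/2$ with probability at least $0.9-o(1)$.

*Proof:* We first make the labels independent. Given $U$ and the examples $x_1,\dots,x_m$, let $O_i=H_{x_i}\cap\bigcup_{j\ne i}H_{x_j}$. When computing label $i$, replace $\Pi$ on $O_i$ by a fresh copy, chosen independently for each $i$. The new labels are conditionally independent and have the correct marginals. They differ from the old ones with overall probability at most $2m^2\beta$.

Write $[s]$ for the point of $[r/2,2r]$ nearest to $s$. Define

$$s_U(x)=\big[|\pi_Ex|^2\big]+\theta^2\big[|\pi_Ux|^2\big],\qquad s_0(x)=\big[|\pi_Ex|^2\big]+\theta^2r.$$

We have $s_U(x)=|Ax|^2$ except with probability $e^{-\Omega(r)}$. Hence the joint law of $U$ and the sample is within $o(1)$, in total variation, of the law $P_1$ that labels each $x_i$ positive independently with probability $e^{-\lambda(s_U(x_i))}$. Define $P_0$ in the same way using $s_0$. Under $P_0$, the sample is independent of $U$.

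Next we bound the divergence between $P_1$ and $P_0$. Let $h(a)=\exp(-e^a)$. For $|a-b|\le1$, the Kullback–Leibler divergence between Bernoulli laws with means $h(a)$ and $h(b)$ is

$$\int_a^b\frac{(h(s)-h(a))\,h'(s)}{h(s)(1-h(s))}\,ds\le C(a-b)^2.$$

Indeed, $|h'(s)|/(h(s)(1-h(s)))\le1+e^s$, while $|h(s)-h(a)|\le|s-a|\,e^{s+1}\exp(-e^{s-1})$.

By (9),

$$|\ln\lambda(s_U)-\ln\lambda(s_0)|\le\frac{C\theta^2}{\sqrt r}\,\Big|\big[|\pi_Ux|^2\big]-r\Big|\le C\kappa^2\le1.$$

Since $|\pi_Ux|^2$ has mean $r$ and variance $2r$, we conclude that

$$\mathrm{KL}(P_1\|P_0)\le Cm\theta^4=Cm\kappa^4/r.$$

For a fixed $V$ of dimension at most $n/8$, we have $\mathbb E\operatorname{tr}(\pi_U\pi_V)\le r/4$. Write $U=OU_0$, with $O$ uniform in the rotation group of $E^\perp$. The square root of the trace equals $\|\pi_VO\pi_{U_0}\|_F$, which is $1$-Lipschitz in $O$. Such a function exceeds its mean by $s$ with probability at most $e^{-c(n-r)s^2}$ [Mec19, Theorem 5.17]. Hence

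$$P_0[\operatorname{tr}(\pi_U\pi_V)>r/2]\le e^{-cnr}.$$

The data processing inequality now gives

$$P_1[\operatorname{tr}(\pi_U\pi_V)>r/2]\le\frac{Cm\kappa^4/r+\ln2}{cnr}\le0.1,$$

provided the constant in the assumed bound on $m$ is small enough. ∎

To combine the two lemmas, we must account for the dependence of $V$ on $\Pi$. The labels depend on $\Pi$ only through its restriction to $R=\bigcup_iH_{x_i}$. Resample $\Pi$ on $R$, and call the resulting polyhedron $K'$. Given $U$, the set $K'$ has the same law as $K$ and is independent of $V$. By Lemmas 4.7 and 4.8, $\rho(K',V)\ge3\epsilon$ with probability at least $0.9-o(1)$.

A fresh point $x$ is labeled differently by $K$ and $K'$ only if one of the two processes meets $H_x\cap R$. Thus $\mathbb E\gamma(K\triangle K')\le2m\beta=o(\epsilon)$. Moreover,

$$|\rho(K,V)-\rho(K',V)|\le2\gamma(K\triangle K').$$

So with probability at least $0.9-o(1)$, both $\gamma(K)\ge c$ and $\rho(K,V)>2\epsilon$.

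If some function of $\pi_Vx$ had error at most $\epsilon$, then $\rho(K,V)$ would be at most $2\epsilon$. The algorithm therefore fails with probability more than $1/2$ on some admissible $K$. This proves Theorem 1.3. ∎

## V. Discussion

Finding the normal subspace of an arbitrary convex concept takes time polynomial in $n$, $k$ and $1/\epsilon$. All the superpolynomial cost of learning lies in the remaining $k$-dimensional problem. We have not improved that second stage, and in particular we do not obtain a fully polynomial learner for intersections of halfspaces.

Two questions about the first stage remain. Our bounds match when positive and unlabeled examples are counted, and they match for labeled examples when $p$ is bounded below. For small $p$, we use $O(nk^2/(p\epsilon^4))$ labeled examples, and we do not know whether the factor $1/p$ is needed. Also, the lower bound requires $n/\epsilon\le e^{c\sqrt k}$, so that no constraint of the random polyhedron is violated by two examples. It would be interesting to determine the best rate achievable in polynomial time beyond this range.
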